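# Optimal regret when the winner stays: the hallucination believer in preferential Bayesian optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferential Bayesian optimisation is often run so that each new design is compared with the winner of the previous comparison. The hallucination believer is a practical method of this kind: it samples the unobserved margins of past comparisons and then applies an ordinary Gaussian acquisition function. Whether it inherits the regret guarantees of Gaussian process optimisation has remained open. We prove that it does not. For every nonsingular Gaussian prior on a finite set, its Bayesian regret is $T^{1-o(1)}$. We then show that changing one variance in its acquisition function gives regret $\tilde O(\sigma\sqrt{T\gamma_T}+\gamma_T+N)$, where $\sigma$ is the noise level, $\gamma_T$ the information gain and $N$ a covering number. Up to logarithms, no winner-stays strategy can improve the first or the last term. In particular, for some priors on $K$ designs, keeping the winner raises the number of comparisons needed from $\operatorname{polylog}K$ to order $K$.

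## 1 Introduction

Gaussian processes (GPs) are the standard model for optimising a utility that is expensive to evaluate. With numeric observations the posterior is Gaussian, and upper confidence bounds have well understood regret. When a person only reports which of two designs is better, the posterior is skewed and this theory no longer applies.

The skewed posterior becomes Gaussian again once we are told *by how much* each comparison was won. The hallucination believer (HB) of Takeno et al. (2023) draws these margins from their exact posterior and treats them as data. It maximises a standard acquisition function and compares the maximiser with the last winner.

In this paper we determine the regret exponent of HB on finite sets, repair the method, and show that the repaired method is worst-case optimal for its protocol up to logarithms.

The defect has a simple source. Comparisons carry no direct information about a constant added to the utility, so marginal standard deviations do not tend to zero. For a design that has lost $n$ times, the exploration bonus relative to the winner then decays like $1/n$ instead of $1/\sqrt n$. Sampling the margins does not compensate, since every sampled margin of a lost comparison is negative. The repair is to use the standard deviation of the *difference* between the two designs. Table 1 summarises the results.

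| Strategy | Prior | Bayesian regret |
|---|---|---|
| HB | every nonsingular prior on a finite set | at least $T^{1-C/\log\log T}$ |
| Contrast believer | every prior | $\tilde O(\sigma\sqrt{T\gamma_T}+\gamma_T+N)$ |
| Any winner-stays strategy | an independent prior | $\tilde\Omega(\sigma\sqrt{T\gamma_T})$ |
| Any winner-stays strategy | a prior with $\gamma_T=\operatorname{polylog}N$ | $\tilde\Omega(N)$ at $T=N$ |

*Table 1: Main results. A tilde hides logarithmic factors.*

### 1.1 Observation model, protocol and regret

**Utility:** The design set $\mathcal X$ has $K\ge2$ elements; continuous domains are treated in Section 5. The utility is $f\sim\mathcal N(0,\Omega)$ with $\Omega(x,x)\le1$, and $f^*=\max_x f(x)$. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Duels:** At round $t$ the learner holds an *incumbent* $w_t$ and chooses a *challenger* $x_t$. It observes $y_t=\operatorname{sign}(v_t)$, where
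$$v_t=f(x_t)-f(w_t)+\sigma\xi_t$$
and the $\xi_t$ are independent standard normal variables. This is the probit model of Chu and Ghahramani (2005). Both $\Omega$ and $\sigma>0$ are known. The history before round $t$ is $H_t=(w_1,x_1,y_1,\dots,x_{t-1},y_{t-1})$.

**Winner stays:** The next incumbent is $x_t$ if $y_t=1$, and $w_t$ otherwise. As usual in duelling bandits, $x_t=w_t$ is allowed. We call a duel *proper* if $x_t\ne w_t$. When the learner may choose both designs, we speak of *free duels*.

**Regret:** The Bayesian regret and its weak version are
$$R_T=E\sum_{t\le T}\big[2f^*-f(x_t)-f(w_t)\big],\qquad W_T=E\sum_{t\le T}\big[f^*-\max\{f(x_t),f(w_t)\}\big].$$
Clearly $2W_T\le R_T$. Our upper bounds are for $R_T$ and our lower bounds are for $W_T$.

**State of the art:** Comparing a new design with the current best goes back at least to Brochu et al. (2007). Benavoli et al. (2021a,b) computed the exact posterior, extending a parametric result of Durante (2019). They ran the winner-stays protocol with acquisition functions of $f(x)-f(w_t)$, an idea that our repair borrows. Takeno et al. (2023) introduced HB. These works give no regret bounds.

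The known cumulative regret bounds use other protocols. Xu et al. (2024) compare each query with the previous query, while Pásztor et al. (2024) and Kayal et al. (2025) choose both designs. The last of these reaches $\tilde O(\sqrt{T\gamma_T})$ for large $T$. These results concern a fixed utility of bounded RKHS norm and a logistic link, so they are not directly comparable with ours. They involve the inverse of the smallest slope of the link, either as a factor or through a burn-in period. For the probit link and a utility of unit range, this quantity is $\exp(\Theta(\sigma^{-2}))$. It does not appear in our bounds.

Three other results are related. Chen and Frazier (2017) analyse a winner-stays rule based on win counts, for unstructured arms. Astudillo et al. (2023) show that a preferential form of expected improvement can be inconsistent. Sugiura et al. (2026) bound the regret of a randomised believer for parallel optimisation with numeric data. There the imputed values are eventually observed, whereas here they never are.

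To our knowledge, no cumulative regret bound was known for a GP strategy that always keeps the winner, and no separation of this protocol from free duels.

Section 2 recalls the posterior and defines HB. Section 3 states the regret bounds. Sections 4 and 5 deal with approximate sampling and continuous domains, and Section 6 concludes. Proofs are deferred to Appendix A.

## 2 Background on the skewed posterior and the hallucination believer

### 2.1 Additive representation

Let $A_t$ be the matrix with rows $(e_{x_i}-e_{w_i})^\top$, $i<t$. Define
$$\Gamma_t=A_t\Omega A_t^\top+\sigma^2I,\qquad \mu_t(v)=\Omega A_t^\top\Gamma_t^{-1}v,\qquad \Sigma_t=\Omega-\Omega A_t^\top\Gamma_t^{-1}A_t\Omega .$$
The posterior is unified skew-normal and has the following representation (Benavoli et al., 2021a,b):
$$v_{<t}\mid H_t\ \sim\ \mathcal N(0,\Gamma_t)\text{ truncated to }\{y_iv_i>0,\ i<t\},\qquad f\mid H_t,v_{<t}\ \sim\ \mathcal N(\mu_t(v_{<t}),\Sigma_t).\tag{1}$$
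Adaptive selection does not affect (1), because selection probabilities depend only on the history. We put
$$s_t(x)^2=\Sigma_t(x,x),\qquad s_t(x,w)^2=\Sigma_t(x,x)+\Sigma_t(w,w)-2\Sigma_t(x,w).$$

### 2.2 Log-concavity and information gain

The posterior is the Gaussian prior multiplied by a log-concave function. Its linear marginals are therefore log-concave, and its covariance is at most $\Omega$ (Brascamp and Lieb, 1976). A real log-concave variable $X$ with mean $m$ and standard deviation $\tau>0$ satisfies (Lovász and Vempala, 2007, Section 5)
$$\min\{P(X\ge m),P(X\le m)\}\ge \tfrac1e,\qquad \text{density}\le\tfrac1\tau,\qquad P(|X-m|>u\tau)\le e^{1-u}.\tag{2}$$
We also use the elementary bounds $2\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge0$, and $\phi(u)/\bar\Phi(u)\le1+u_+$ for all $u$.

Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}A\Omega A^\top)$ over the matrices $A$ of $T$ duels. Revealing the margins can only increase mutual information. The Gaussian chain rule (Srinivas et al., 2010) therefore gives
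$$\sum_{t\le T}I(f;y_t\mid H_t,x_t)\le E\sum_{t\le T}\tfrac12\log\Big(1+\frac{s_t(x_t,w_t)^2}{\sigma^2}\Big)\le\gamma_T.\tag{3}$$
The second inequality also holds pathwise.

### 2.3 Hallucination believer

At each round, HB draws a fresh $\tilde v$ from the truncated normal distribution in (1) and sets $\tilde\mu_t=\mu_t(\tilde v)$. The challenger maximises one of
$$\mathrm{UCB}(x)=\tilde\mu_t(x)+\beta_ts_t(x),\qquad \mathrm{EI}(x)=E_\zeta\big(\tilde\mu_t(x)+s_t(x)\zeta-\mu^+\big)_+ .\tag{4}$$
Here $\beta_t\ge0$, $\zeta$ is standard normal, and $\mu^+$ is the largest value of $\tilde\mu_t$ on some nonempty set of designs.

## 3 Regret of winner-stays strategies

We first analyse the acquisition functions (4), then their contrast version, and finally arbitrary strategies.

### 3.1 Marginal acquisition functions

Suppose that the first incumbent $w=w_1$ has won all its proper duels. For $x\neq w$, let $n_x$ be the number of duels lost by $x$, and let $S_x=\sum_{i<t:\,x_i=x}|\tilde v_i|$.

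**Lemma 1.** *Let $\Omega$ be nonsingular. There is a constant $C=C(\Omega,\sigma)$ such that, after any such history, $n_x\,(s_t(x)-s_t(w))\le C$. Moreover, if $x\ne w$ maximises either function in (4), then*
$$S_x\le C\,(1+\beta_t+\|\tilde\mu_t\|_\infty),$$
*where $\beta_t=0$ in the case of EI.*

The left side is a sum of $n_x$ positive terms, while $n_x$ does not appear on the right. A design is therefore abandoned after very few losses.

**Theorem 1.** *Fix a nonsingular $\Omega$, a noise level $\sigma>0$ and a first incumbent. Run HB with EI, or with UCB and $\max_{t\le T}\beta_t=O((\log T)^a)$ for some $a<1$. There is a constant $C$ such that, for all large $T$,*
$$W_T\ge T^{\,1-C/\log\log T}.$$

The theorem covers constant $\beta_t$. It also covers every multiple of the usual schedule $\sqrt{\log t}$, which gives regret $\tilde O(\sqrt T)$ with numeric observations when the multiple is large enough.

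**Example with two designs.** Faster schedules do not give a general guarantee either. Take $K=2$, a nonsingular $\Omega$ with $\Omega(1,1)>\Omega(2,2)$, and $w_1=2$. Consider any acquisition function that is strictly increasing in the mean and in the standard deviation.

The first challenger is design 1. If it wins, then for every hallucination
$$\tilde\mu_2(1)-\tilde\mu_2(2)=\frac{\omega^2|\tilde v_1|}{\omega^2+\sigma^2}>0,\qquad s_2(1)^2-s_2(2)^2=\frac{\sigma^2\,(\Omega(1,1)-\Omega(2,2))}{\omega^2+\sigma^2}>0,$$
where $\omega^2=\operatorname{Var}(f(1)-f(2))$. Design 1 then duels itself forever. With positive probability this happens although $f(2)\ge f(1)+1$, so the regret is linear.

Forbidding $x_t=w_t$ is not a general remedy. If every design has a perfectly correlated copy, HB duels the incumbent against its copy.

### 3.2 Contrast acquisition function

Put $\ell=\log(KT)$ and $\beta=\sqrt{8\ell}$. The **contrast believer** draws $\tilde v$ as before and chooses
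$$x_t\in\arg\max_x\ \big\{\tilde\mu_t(x)+\beta\,s_t(x,w_t)\big\}.\tag{5}$$
For the analysis, we complete the hallucination by drawing $\tilde f_t\sim\mathcal N(\tilde\mu_t,\Sigma_t)$.

**Lemma 2.** *Given $H_t$, the pair $(\tilde f_t,x_t)$ is independent of $f$, and $\tilde f_t$ has the posterior distribution. With probability at least $1-(KT)^{-2}$,*
$$\max_x\tilde f_t(x)-\tilde f_t(x_t)\le2\beta\,s_t(x_t,w_t).\tag{6}$$

Let $N\le K$ be the smallest number of cells in a partition of $\mathcal X$ such that, within each cell, all differences $f(x)-f(x')$ have prior standard deviation at most $\sigma/\beta$.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\Omega$, $\sigma$, $T$ and first incumbent, the contrast believer satisfies*
$$R_T\le C\ell^2\,\sigma\sqrt{T\gamma_T}+C\ell^3\,(\gamma_T+N).$$
*The same bound holds if the challenger is the maximiser of an exact posterior sample.*

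Comparing $f$ with a posterior sample, and charging regret to information, follow Russo and Van Roy (2014, 2016). The additional difficulty here is that a one-sided duel carries almost no information. We charge likely wins of the challenger to the progress of the incumbent. Likely losses are counted cell by cell: each one reduces, by a constant factor, the posterior probability that the challenger's cell is nearly optimal.

### 3.3 Arbitrary strategies

In this subsection the learner may use any winner-stays strategy and may choose $w_1$. The constants $c,c_0,K_0>0$ are universal. The first term of Theorem 2 is needed for the same reason as in numeric bandits.

**Proposition 1.** *If $K\ge K_0$ and $T\ge\sigma^2K$, there is a diagonal $\Omega$ with $\gamma_T\le K$ for which every strategy has $W_T\ge c\,\sigma\sqrt{KT}/\log K$.*

The covering term is the price of keeping the winner. The next theorem shows that weak correlations cannot be exploited in this protocol, even when they make $\Omega$ of very low rank.

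**Theorem 3.** *Let $K\ge K_0$ and $\rho=c_0/\log^2K$. Suppose that $\Omega$ has unit diagonal, that $|\Omega(x,x')|\le\rho$ for $x\ne x'$, and that $\sigma\le\rho$. For every strategy and every $T\le cK$, with probability at least $1/2$,*
$$f^*-\max\{f(w_1),f(x_1),\dots,f(x_T)\}\ge\frac1{2\sqrt{\log K}}.$$

A final recommendation can be presented as one more challenger, so the theorem also bounds the simple regret of any recommendation.

**Corollary 1.** *For all large $K$ there are a prior of rank $O(\log^5K)$ and a noise level $\sigma=\Theta(\log^{-2}K)$ with the following properties.*

1. *At $T=K$ we have $N=K$ and $\gamma_T=O(\log^6K)$, but every winner-stays strategy has $W_T=\Omega(N/\sqrt{\log N})$.*
2. *Expected simple regret $1/\log K$ requires $\Omega(K)$ duels when the winner stays, and is achieved with $O(\log^{12}K)$ free duels.*

## 4 Sampling the margins

Rule (5) uses the same truncated normal draw as HB. It needs one additional covariance entry for each candidate.

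The draw need not be exact. Suppose each draw is within $\varepsilon=1/(KT^3)$ of its target in total variation. The exact and approximate runs can then be coupled to agree except with probability $T\varepsilon$. The range of $f$ has second moment at most $4K$. By Cauchy–Schwarz, the regret changes by at most $2T\sqrt{4KT\varepsilon}=4$. Theorem 2 thus applies with any sampler of this accuracy.

## 5 Application to continuous domains

Let $f$ be a GP on $[0,1]^D$ with a fixed kernel. Run the contrast believer on the grid of mesh $1/T$, and measure regret against the maximum over the whole cube.

**Corollary 2.** *Uniformly in $\sigma\in(0,1]$, and up to powers of $\log(2T/\sigma)$,*
$$R_T=\tilde O\big(\sigma\sqrt T+\sigma^{-D}\big)$$
*for the squared exponential kernel, and*
$$R_T=\tilde O\Big(\sigma^{\frac{2\nu}{2\nu+D}}\,T^{\frac{\nu+D}{2\nu+D}}+\sigma^{-D}\Big)$$
*for the Matérn kernel of smoothness $\nu\ge2$.*

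The leading term decreases as the judge becomes more reliable, and the additive term grows only polynomially in $1/\sigma$.

## 6 Conclusions

Exact imputation of the margins does not, by itself, transfer Gaussian regret guarantees to preferences. With marginal acquisition functions the regret is almost linear. With the contrast (5) it is worst-case optimal among winner-stays strategies, up to logarithms. The protocol itself can be exponentially more expensive than free duels.

Our results assume a correctly specified prior and noise level. Theorem 1 concerns finite design sets, with constants that depend on the prior. The rate of the original HB for a smooth kernel on a continuum, and frequentist bounds for (5), remain open.

## A Proofs

### Proof of Lemma 1

We drop the index $t$ and write $\mu=\tilde\mu_t$. In precision form,
$$\Sigma^{-1}=\Omega^{-1}+\sigma^{-2}A^\top A,\qquad \Sigma^{-1}\mu=\sigma^{-2}A^\top\tilde v .$$
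Since $A\mathbf 1=0$, Cauchy–Schwarz gives $1=(e_z^\top\mathbf 1)^2\le\Sigma(z,z)\,\mathbf 1^\top\Omega^{-1}\mathbf 1$. Hence $s(z)\ge s_0:=(\mathbf 1^\top\Omega^{-1}\mathbf 1)^{-1/2}$ for every design $z$.

The $(x,x)$ entry of $\Sigma^{-1}\Sigma=I$ reads
$$n_x\big(\Sigma(x,x)-\Sigma(w,x)\big)=\sigma^2\big(1-(\Omega^{-1}\Sigma)(x,x)\big).$$
The right side is bounded, because all entries of $\Sigma$ lie in $[-1,1]$. The left side is at least $n_xs(x)(s(x)-s(w))$. Together with $s(x)\ge s_0$, this proves the first claim.

Row $x$ of the equation for $\mu$ reads
$$n_x\big(\mu(w)-\mu(x)\big)=S_x+\sigma^2(\Omega^{-1}\mu)(x).\tag{7}$$
If $x$ maximises UCB, then
$$\mu(w)-\mu(x)\le B\,(s(x)-s(w))_+\tag{8}$$
with $B=\beta_t$.

The partial derivatives of EI in the mean and the standard deviation are $\Phi(u)$ and $\phi(u)$, where $u=(\mu-\mu^+)/s$. On the segment joining $(\mu(w),s(w))$ to $(\mu(x),s(x))$ we have $\phi(u)/\Phi(u)\le1+2\|\mu\|_\infty/s_0$. Integrating along this segment shows that $\mathrm{EI}(x)\ge\mathrm{EI}(w)$ implies (8) with $B=1+2\|\mu\|_\infty/s_0$.

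In both cases, multiply (8) by $n_x$ and use (7) and the first claim. ∎

### Proof of Theorem 1

We may assume $a\ge1/2$. Put
$$F=\{1\le f^*-f(w)\le2\},\qquad p=\Phi(-2/\sigma),\qquad M=\Big\lceil\frac{8\log T}{(1-a)\log\log T}\Big\rceil .$$
Nonsingularity gives $P(F)>0$. For $f\in F$, design $w$ wins each proper duel with probability at least $p$. Call a history *trapped* if $w$ has won all its proper duels and $n_x\le M$ for all $x\neq w$.

*Step 1: a design with $M$ losses is rarely chosen.* Fix a trapped history. The margins of self-duels are independent of the other margins and do not enter $\tilde\mu_t$, so we discard them.

Let $P_0$ be the untruncated law of the remaining margins. It is the law of $Af+\sigma\xi$ for the fixed matrix $A$ and a prior draw $f$. The truncation event has $P_0$-probability at least $P(F)p^{KM}$, which exceeds $1/T$ for large $T$. The law of the hallucination is therefore at most $T\cdot P_0$.

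Under $P_0$, each coordinate of $\tilde\mu_t$ is centred Gaussian with variance at most 1. Hence
$$P_0\big(\|\tilde\mu_t\|_\infty>\sqrt{8\log T}\big)\le KT^{-4}.$$
Outside this event, Lemma 1 shows that choosing $x\neq w$ requires $S_x\le B:=C'(\log T)^a$, for a constant $C'$.

Given $f$, the margins are independent under $P_0$, with densities at most $1/(\sigma\sqrt{2\pi})$. The $\ell_1$ ball of radius $B$ in $\mathbb R^M$ has volume $(2B)^M/M!$. So, if $n_x=M$ and $T$ is large,
$$P_0(S_x\le B)\le\Big(\frac{eB}{\sigma M}\Big)^M\le\exp\Big(-M\,\frac{1-a}2\log\log T\Big)\le T^{-4}.$$
The probability of choosing some design with $n_x=M$ is thus at most $2KT^{-3}$.

*Step 2: change of measure.* Let $Q$ be the law of a run in which $w$ is declared the winner of every proper duel, and self-duels have fair outcomes. By Step 1, the history after $T$ rounds is trapped with $Q$-probability at least $1-2KT^{-2}\ge1/2$.

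Selection probabilities given the history do not depend on $f$. For $f\in F$, each trapped history therefore has true probability at least $p^{KM}$ times its $Q$-probability. Such a history contains at least $T-KM$ self-duels of $w$, each with weak regret at least 1. Hence
$$W_T\ge\tfrac12P(F)\,p^{KM}(T-KM)\ge T^{\,1-C/\log\log T}.\qquad∎$$

### Proof of Lemma 2

The first statement follows from (1) and the use of fresh randomness. By a union bound, except with probability $Ke^{-\beta^2/2}\le(KT)^{-2}$, every $x$ satisfies
$$\big|\tilde f_t(x)-\tilde f_t(w_t)-\tilde\mu_t(x)+\tilde\mu_t(w_t)\big|\le\beta s_t(x,w_t).$$
On this event, (5) gives
$$\max\tilde f_t-\tilde f_t(w_t)\le\tilde\mu_t(x_t)-\tilde\mu_t(w_t)+\beta s_t(x_t,w_t)\le\tilde f_t(x_t)-\tilde f_t(w_t)+2\beta s_t(x_t,w_t).\qquad∎$$

### Proof of Theorem 2

We use only the conclusions of Lemma 2, which also hold when $x_t$ maximises a posterior sample. Put $\delta=(KT)^{-2}$ and $L=5\ell$. Then $\beta\le L$ and $Ke^{1-L}\le\delta$. Constants $C,c$ are universal and may change from line to line.

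Let $\Delta_t=f(x_t)-f(w_t)$. Conditionally on $(H_t,x_t)$, let $m_t$ and $\tau_t$ be its mean and standard deviation, and let $q_t$ be the probability that $y_t=1$. By (1) and the Brascamp–Lieb inequality,
$$s_t(x_t,w_t)\le\tau_t\le2 .$$
The conditional law of $v_t$ is log-concave, with mean $m_t$ and variance $\tau_t^2+\sigma^2$. So (2) gives
$$m_t\ge0\ \Rightarrow\ q_t\ge\tfrac1e,\qquad\qquad m_t<\tfrac{\tau_t}8\ \Rightarrow\ 1-q_t\ge\tfrac1e-\tfrac18>\tfrac15.\tag{9}$$
Define $\mathcal G=\{t\le T: m_t<\tau_t/8\}$ and $V=E\sum_{t\in\mathcal G}\tau_t$.

*Step 1: $R_T\le CL^2(V+1)$.* By (2), except with probability $\delta$, every difference $\tilde f_t(x)-\tilde f_t(w_t)$ lies within $L$ posterior standard deviations of its posterior mean. Together with (6), this shows that
$$\epsilon_t:=\big(\max\tilde f_t-\tilde f_t(w_t)-m_t-3L\tau_t\big)_+$$
vanishes except with probability $2\delta$. Both $m_t$ and the range of $\tilde f_t$ have $L^2$ norm at most $2\sqrt K$. Hence $E\epsilon_t\le4\sqrt{2K\delta}\le4/T$. By definition,
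$$0\le\max\tilde f_t-\tilde f_t(w_t)\le m_t+3L\tau_t+\epsilon_t.\tag{10}$$
By Lemma 2, the expected regret of round $t$ equals $2E[\max\tilde f_t-\tilde f_t(w_t)]-Em_t$. Also, $m_t<0$ only for $t\in\mathcal G$. So (10) gives
$$R_T\le E\sum_t(m_t)_++6L\,E\sum_t\tau_t+8,\qquad E\sum_t(m_t)_-\le3LV+4.\tag{11}$$

Two increasing functions of $\Delta_t$ have nonnegative covariance. Therefore
$$E[f(w_{t+1})-f(w_t)\mid H_t,x_t]=E[\Delta_t\Phi(\Delta_t/\sigma)\mid H_t,x_t]\ge m_tq_t\ge\tfrac1e(m_t)_+-(m_t)_- .$$
The increments $f(w_{t+1})-f(w_t)$ telescope, and the expected range of $f$ is at most $2\sqrt{2\log K}\le L$. Thus
$$E\sum_t(m_t)_+\le e\,(L+3LV+4).$$
Outside $\mathcal G$ we have $\tau_t\le8m_t$, so $E\sum_t\tau_t\le V+8E\sum_t(m_t)_+$. Substituting in (11) completes the step.

To bound $V$, put $q_0=\Phi(-2)/2$. Call a round of $\mathcal G$

- *exploratory* if $2\beta s_t(x_t,w_t)>\sigma$;
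- *balanced* if it is not exploratory and $q_t\ge q_0$;
- *lopsided* otherwise.

The type of a round is determined by $(H_t,x_t)$.

*Step 2: exploratory rounds.* Each contributes at least $1/(16\beta^2)$ to the middle sum in (3). There are therefore at most $16\beta^2\gamma_T$ of them.

*Step 3: balanced rounds.* Condition on $(H_t,x_t)$ and drop the index $t$. By Pinsker's inequality, the information that $y$ gives about $f$ is at least $2\operatorname{Var}\Phi(\Delta/\sigma)$. We claim that
$$\operatorname{Var}\Phi(\Delta/\sigma)\ge c\,u,\qquad u:=\min\{1,\tau^2/\sigma^2\}.\tag{12}$$
By (9) we have $q_0\le q\le4/5$. We may assume $\tau>0$.

Suppose first that $\tau\ge4\sigma/q_0$. The density bound in (2) and $\int\Phi\bar\Phi=\pi^{-1/2}<1$ give
$$\operatorname{Var}\Phi(\Delta/\sigma)=q(1-q)-E\big[\Phi(\Delta/\sigma)\bar\Phi(\Delta/\sigma)\big]\ge\frac{q_0}2-\frac\sigma\tau\ge\frac{q_0}4 .$$

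Suppose now that $\tau<4\sigma/q_0$. The tail bound in (2), applied to $v$, gives
$$|m|\le(1+\log(1/q_0))\sqrt{\tau^2+\sigma^2}\le C\sigma .$$
Let $\Delta'$ be an independent copy of $\Delta$. Each of the events $|\Delta-m|>2\tau$, $|\Delta'-m|>2\tau$ and $|\Delta-\Delta'|<\tau/8$ has probability at most $1/4$. Outside them, both variables lie in $[-C\sigma,C\sigma]$, so $|\Phi(\Delta/\sigma)-\Phi(\Delta'/\sigma)|\ge c\tau/\sigma$. This proves (12).

By (3) and (12), $E\sum_{\text{balanced}}u_t\le C\gamma_T$. Since $\tau_t\le\sigma\sqrt{u_t}+2u_t$, Cauchy–Schwarz yields
$$E\sum_{\text{balanced}}\tau_t\le C\big(\sigma\sqrt{T\gamma_T}+\gamma_T\big).$$

*Step 4: lopsided rounds.* For a cell $\mathcal C$ of the partition defining $N$, let
$$F_{\mathcal C}=\Big\{g\in\mathbb R^{\mathcal X}:\ \min_{x\in\mathcal C}g(x)\ge\max g-2\sigma\Big\},\qquad p_t=P(f\in F_{\mathcal C}\mid H_t).$$
The ratio $Z_t=(p_{t+1}+1/T)/(p_t+1/T)$ has mean 1 given $(H_t,x_t)$. Telescoping $\log Z_t$ gives
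$$E\sum_{t\le T}(Z_t-1-\log Z_t)\le\log(1+T),\tag{13}$$
and every summand is nonnegative.

Consider a lopsided round with $x_t\in\mathcal C$ and $p_t\ge1/T$. If $f\in F_{\mathcal C}$, then $\Delta_t\ge-2\sigma$ whatever the incumbent is, so the challenger wins with probability at least $2q_0$. Its overall winning probability is below $q_0$. It therefore loses with probability at least $1/2$, and in that case Bayes' rule gives
$$p_{t+1}\le\frac{1-2q_0}{1-q_0}\,p_t\le(1-q_0)p_t,\qquad\text{so that}\qquad Z_t\le1-\frac{q_0}2 .$$
Since $z-1-\log z\ge(1-z)^2/2$ on $(0,1]$, the conditional mean of the summand in (13) is at least $q_0^2/16$. The expected number of such rounds is at most $C\ell$ per cell.

It remains to count lopsided rounds in which the challenger's cell has $p_t<1/T$. Unconditionally, $\tilde f_t$ has the prior law. Its oscillation on every cell is thus at most $\sigma$, except with probability $K^2e^{-\beta^2/2}\le\delta$. On this event and (6), a non-exploratory round with $x_t\in\mathcal C$ has $\tilde f_t\in F_{\mathcal C}$. But
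$$P\big(\tilde f_t\in F_{\mathcal C},\ p_t<1/T\big)=E\big[p_t\mathbf 1\{p_t<1/T\}\big]\le1/T .$$
Summing over cells and rounds, the expected number of these rounds is at most $N+2\delta T$.

Since $\tau_t\le2$, Steps 2–4 give $V\le C(\sigma\sqrt{T\gamma_T}+\ell\gamma_T+\ell N)$. Step 1 completes the proof. ∎

### Proof of Proposition 1

We adapt the planted-arm argument of Auer et al. (2002). Take $\Omega=\omega^2I$ with $\omega^2=\varepsilon\sigma^2K/(T\log K)\le1$, where $\varepsilon$ is a small constant. Then $\gamma_T\le T\omega^2/\sigma^2\le K$.

Define $a$ by $\bar\Phi(a)=1/K$. Independently of $f$, draw a uniform design $J$ and a standard normal $g$ conditioned on $g>a$. Let $f'$ equal $f$, except that $f'(J)=\omega g$. The law of $f'$ has density $n(f)=\#\{x:f(x)>\omega a\}$ with respect to the prior, and $E\,n(f)^2\le2$.

The run on $f$ is independent of $(J,g)$. In it, $J$ takes part in round $t$ with probability at most $2/K$. Given $(f,J,g)$, only duels involving $J$ distinguish the runs on $f$ and $f'$. The averaged Kullback–Leibler divergence between these runs is therefore at most
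$$\frac{2T}K\cdot\frac{E(\|f\|_\infty+\omega g)^2}{2\sigma^2}\le C\varepsilon .$$
By Pinsker's inequality, for small $\varepsilon$ and large $K$, design $J$ takes part in round $t$ of the run on $f'$ with probability at most $e^{-4}/2$.

With probability at least $e^{-3}\cdot e^{-1}$, we have $g>a+1/a$ and $f'(x)\le\omega a$ for all $x\ne J$. So the weak regret of round $t$ is at least $\omega/a$ with probability at least $e^{-4}/2$ under $f'$. By Cauchy–Schwarz, this event has probability at least $e^{-8}/8$ under the prior. Summing over $t$ and using $a\le\sqrt{2\log K}$ proves the claim. ∎

### Proof of Theorem 3

Put $b=2\sqrt{\log K}$ and $\eta=10\rho b$. Choose $c_0$ so that $96e^{12}\rho b^4\le1/20$, and $K_0$ so that $b\geq3$. In particular $\rho b^2\le1/9$.

Each of the events $\max_{t\le T}|\xi_t|>b$ and $\|f\|_\infty>b$ has probability at most $1/K$. Fix the learner's randomness and a noise sequence bounded by $b$. The run is now a deterministic function of $f$.

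The designs *seen* before round $t$ are $w_1,x_1,\dots,x_{t-1}$. Round $t$ is *fresh* if $x_t$ is not among them. It is a *near-tie* if it is fresh and $|f(x_t)-f(w_t)|\le\eta$. Let $G_t$ be the set of utilities for which no near-tie occurs before round $t$, and $|f|\le b$ on the designs seen before round $t$.

*Step 1: stability.* Let $f\in G_t$. By induction over the rounds before $t$, every seen design other than the incumbent lies more than $\eta$ below it. Indeed, a fresh duel has gap larger than $\eta>\sigma b$, so the better design wins, and an earlier loser loses again. Every proper duel before round $t$ is thus won by the better design, and has $|v_i|>9\rho b$.

Now let $|g-f|\le4\rho b$ on the designs seen before round $t$. Each margin changes by at most $8\rho b$, and the outcomes of self-duels depend only on the noise. The run on $g$ therefore has the same first $t-1$ outcomes and the same pair $(w_t,x_t)$. Moreover $g(w_1)\le\dots\le g(w_t)$.

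*Step 2: resampling one design.* Fix $x$ and write $f=h+f(x)\,\Omega(\cdot,x)$, where $h$ is independent of $f(x)\sim\mathcal N(0,1)$. Put $f_z=h+z\,\Omega(\cdot,x)$.

Let $E_{t,x}$ be the set of $h$ such that, for some $|z|\le2b$, we have $f_z\in G_t$ and round $t$ of the run on $f_z$ is fresh with challenger $x$. This set is semialgebraic, hence measurable.

Let $h\in E_{t,x}$. Varying $z$ in $[-2b,2b]$ changes the utility of every other design by at most $4\rho b$. By Step 1, all these values of $z$ lead to the challenger $x$ and the same incumbent $w=w(h)$ at round $t$. They also satisfy
$$|f_z(w)-h(w)|\le2\rho b,\qquad |h(w)|\le b+2\rho b .$$
Since $P(|f(x)|\le2b)\ge1/2$, it follows that
$$\sum_xP(h\in E_{t,x})\le2\sum_xP(x_t=x)=2.\tag{14}$$

*Step 3: near-ties are rare.* Let $J_t$ be the event
$$-2b\le f(w_1)\le\dots\le f(w_{t+1})\le2b,\qquad f(w_{t+1})\ge f(w_t)+1/b .$$
At most $4b^2$ of the events $J_t$ can occur together. Steps 1 and 2 give two implications:

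- If $f\in G_t$ and round $t$ is a near-tie with challenger $x$, then $h\in E_{t,x}$ and $|f(x)-h(w)|\le12\rho b$.
- If $h\in E_{t,x}$ and $f(x)-h(w)\in[2/b,3/b]$, then $x_t=x$ and $f(x)-f(w)\ge1/b>\sigma b$. The challenger wins, and $J_t$ occurs.

These two intervals for $f(x)$ have lengths $24\rho b$ and $1/b$. Both lie in $h(w)+[-3/b,3/b]\subset[-2b,2b]$, on which $\phi$ varies by a factor of at most $e^{12}$. Integrating over $h$ and summing over $x$ and $t$,
$$\sum_{t\le T}P(f\in G_t,\ \text{round $t$ is a near-tie})\le24e^{12}\rho b^2\sum_{t\le T}P(J_t)\le96e^{12}\rho b^4\le\tfrac1{20}.$$
Hence $P(f\notin G_{T+1})\le1/20+1/K$.

*Step 4: the best designs are missed.* Define $a_0\in[0,b]$ by $\bar\Phi(a_0)=3/K$, and put $a=a_0-2/b$. Since $\phi/\bar\Phi\le2b$ on $(-\infty,b]$, we have $\bar\Phi(a)\le3e^4/K$.

By (14) and the independence of $h$ and $f(x)$,
$$P\big(f\in G_t,\ \text{round $t$ is fresh},\ a<f(x_t)\le b\big)\le2\bar\Phi(a).$$
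So the probability that $f\in G_{T+1}$ and some seen design exceeds $a$ is at most $(2T+1)\bar\Phi(a)$. This is at most $1/20$ when $T\le cK$ and $c$ is small.

Let $\zeta_0$ and $(\zeta_x)$ be independent standard normal variables. The vector $(\sqrt{1-\rho}\,\zeta_x+\sqrt\rho\,\zeta_0)_x$ has unit variances, and its covariances are at least those of $f$. By the inequality of Slepian (1962), $f^*$ is stochastically larger than its maximum. Except with probability $e^{-3}+\Phi(-2)<1/10$, that maximum is at least
$$a_0-\rho b-2\sqrt\rho\ge a_0-1/b=a+1/b .$$
All the exceptional probabilities sum to at most $1/5+2/K<1/2$. Outside them, $f^*$ exceeds every seen design by at least $1/b$. ∎

### Proof of Corollary 1

Take $\sigma=\rho$ and $d=\lceil6\rho^{-2}\log K\rceil=O(\log^5K)$. Draw independent uniform unit vectors $u_x\in\mathbb R^d$, and let $f(x)=\langle u_x,\theta\rangle$ with $\theta\sim\mathcal N(0,I_d)$. The spherical cap bound $P(|\langle u_x,u_{x'}\rangle|>\rho)\le2e^{-d\rho^2/2}$ shows that the hypotheses of Theorem 3 hold with probability at least $1-1/K$.

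For such vectors, distinct designs have differences of standard deviation at least 1, so $N=K$. Also $\gamma_K\le\frac d2\log(1+4K/\sigma^2)=O(\log^6K)$. Theorem 3 gives both lower bounds, because $1/(4\sqrt{\log K})>1/\log K$ for large $K$.

For free duels, compare $n\le K/2$ fixed disjoint pairs. Let $z_i$ be the difference of the two vectors in pair $i$. Recommend the maximiser $\hat x$ of $\langle u_x,\hat\theta\rangle$, where $\hat\theta=\frac1n\sum_iy_iz_i$.

We first average over the vectors. Given $\theta$, the terms $y_iz_i$ are independent, have norm at most 2, and by rotation invariance have mean $\lambda\theta/\|\theta\|$. Here
$$\lambda=E\big[Z\,(2\Phi(\|\theta\|Z/\sigma)-1)\big],$$
and $Z$ is one coordinate of $z_1$. Since $EZ^2=2/d$ and $EZ^4\le12/d^2$, the Paley–Zygmund inequality gives $P(Z^2\ge1/d)\ge1/12$. Therefore
$$\lambda\ge \frac c{\sqrt d}\min\Big\{1,\frac{\|\theta\|}{\sigma\sqrt d}\Big\},$$
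and
$$E[f^*-f(\hat x)]\le2E\Big\|\theta-\frac{\|\theta\|}\lambda\hat\theta\Big\|\le\frac4{\sqrt n}\,E\frac{\|\theta\|}\lambda\le\frac{Cd}{\sqrt n}.$$
Take $n=\lceil4C^2d^2\log^2K\rceil=O(\log^{12}K)$. By Markov's inequality, the expected simple regret is at most $1/\log K$ with probability at least $1/2$ over the vectors. Some choice of vectors thus has all the required properties. ∎

### Proof of Corollary 2

For these kernels the sample paths have an integrable Lipschitz constant. Restricting to the grid therefore adds $O(1)$ to the regret, and $\ell=O(\log(2T))$. The standard deviation of $f(x)-f(x')$ is $O(\|x-x'\|)$, so $N=O((\beta/\sigma)^D)$.

A margin can be simulated from $\lceil2/\sigma^2\rceil$ numeric observations with unit noise at each of the two designs. Hence $\gamma_T$ is at most the numeric information gain of $n=2T\lceil2/\sigma^2\rceil$ observations. This is $O(\log^{D+1}n)$ for the squared exponential kernel (Srinivas et al., 2010), and $\tilde O(n^{D/(2\nu+D)})$ for the Matérn kernel (Vakili et al., 2021; Iwazaki, 2025).

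In the Matérn case put $g=(T/\sigma^2)^{D/(2\nu+D)}$. If $g\le\sigma^2T$, then $g\le\sigma\sqrt{Tg}$. Otherwise $T<g/\sigma^2$, which gives $g\le\sigma^{-2D/\nu}\le\sigma^{-D}$. The additive term $\gamma_T$ is absorbed in either case, and Theorem 2 gives the result. ∎

## References

Astudillo, R., Lin, Z. J., Bakshy, E., and Frazier, P. (2023). qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. *AISTATS*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.

Benavoli, A., Azzimonti, D., and Piga, D. (2021a). Preferential Bayesian optimisation with skew Gaussian processes. *GECCO Companion*.

Benavoli, A., Azzimonti, D., and Piga, D. (2021b). A unified framework for closed-form nonparametric regression, classification, preference and mixed problems with skew Gaussian processes. *Machine Learning*, 110. arXiv:2012.06846.

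Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

Brochu, E., de Freitas, N., and Ghosh, A. (2007). Active preference learning with discrete choice data. *NIPS*.

Chen, B. and Frazier, P. (2017). Dueling bandits with weak regret. *ICML*.

Chu, W. and Ghahramani, Z. (2005). Preference learning with Gaussian processes. *ICML*.

Durante, D. (2019). Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106.

Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.

Kayal, A., Vakili, S., Toni, L., Shiu, D., and Bernacchia, A. (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

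Pásztor, B., Kassraie, P., and Krause, A. (2024). Bandits with preference feedback: A Stackelberg game perspective. *NeurIPS*.

Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Sugiura, S., Takeuchi, I., and Takeno, S. (2026). Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.

Takeno, S., Nomura, M., and Karasuyama, M. (2023). Towards practical preferential Bayesian optimization with skew Gaussian processes. *ICML*.

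Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

Xu, W., Wang, W., Jiang, Y., Svetozarevic, B., and Jones, C. (2024). Principled preferential Bayesian optimization. *ICML*.
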